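# NEARLY LEAST DOMINATING FUNCTIONS FOR MULTIDISTANCE BREGMAN PROJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Byrne's *multidistance successive generalized projection* (MSGP) method uses Bregman distances $D_{f_1},\dots,D_{f_I}$ on $R^J$ together with a *dominating function* $h$, for which $D_h\ge D_{f_i}$ for all $i$. Its basic error bound is $D_h(c,x^0)$, where $x^0$ is the starting point and $c$ is a solution. We ask how small this quantity can be made when $c$ is unknown. The choice $h=\sum_i f_i$ is within a factor $I$ of the best.

Suppose that the $f_i$ are $C^3$ Legendre functions with jointly convex distances, as quadratic functions and entropies are. We show that for each $x^0$ there is a dominating function $h$ such that

$$D_h(c,x^0)\le 10^5J\,D_g(c,x^0)$$

for every $c$ and every dominating function $g$, however large $I$ may be. The order $J$ is best possible. For $J\ge2$, if joint convexity is dropped, or if one $h$ must serve all starting points, the worst-case factor is exactly $I$.

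The main tool is that every bounded open convex set in $R^J$ carries one function, with values in $[0,56J]$, that dominates every convex $C^3$ function with values in $[0,1]$ and jointly convex distance.

## 1. INTRODUCTION

In the *convex feasibility problem* we are given closed convex sets $C_1,\dots,C_I$ in $R^J$ and seek a point of their intersection $C$. Bregman [4] solved this problem by projecting onto the sets in turn with respect to a distance

$$D_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle . \tag{1}$$

We write $P^f_{C_i}z$ for the minimizer of $D_f(\cdot,z)$ on $C_i$.

A projection is often easier to calculate when the distance is adapted to the set. Censor and Elfving [8] gave a simultaneous method in which each $C_i$ has its own function $f_i$. Byrne [6, 7] gave a sequential one, which requires a further function $h$ and its conjugate $h^*$.

**Algorithm 1.1 The MSGP method:** *Given $x^k\in\operatorname{int}\operatorname{dom}h$, select an index $i=i(k)$ and put*

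$$x^{k+1}=\nabla h^*\Big(\nabla h(x^k)-\nabla f_i(x^k)+\nabla f_i(P^{f_i}_{C_i}x^k)\Big).$$

Byrne assumes that $h$ and the $f_i$ are Bregman-Legendre, that $h$ is super-coercive, that $\operatorname{dom}h\subseteq\operatorname{dom}f_i$, and that $D_h\ge D_{f_i}$. He also assumes that $C_i$ meets $\operatorname{int}\operatorname{dom}f_i$ and that $C$ meets $\operatorname{dom}h$. He proves that, with cyclic selection, the iterates converge to a point of $C$ [7, Theorem 3.1]. Let $d_i(x)=D_{f_i}(P^{f_i}_{C_i}x,x)$. Summing inequality (13) of [7], whose proof does not use the order of selection, gives

$$\sum_{k\ge0}d_{i(k)}(x^k)\le D_h(c,x^0),\qquad c\in C\cap\operatorname{dom}h. \tag{2}$$

We should therefore like $D_h(c,x^0)$ to be small. The function $h$ may be chosen with knowledge of $x^0$, but not of $c$. *Is there a dominating function that is nearly the best for all $c$ at once?*

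On the line there is a least dominating function, given by $h''=\max_i f_i''$. In any dimension the sum of the $f_i$ loses at most a factor $I$. For quadratic $f_i$, John's ellipsoid theorem [10] gives a quadratic $h$ that loses at most a factor $J$. For other $f_i$ one can apply John's theorem at each point, but the resulting matrices need not be the Hessians of a function.

We show that this obstruction is real: in general the factor $I$ cannot be improved, even in the plane. Our main result is that it can be overcome for $C^3$ functions with jointly convex distances, once $x^0$ is fixed. The loss is then at most a constant times $J$. This class contains the quadratic and entropy distances that motivated the MSGP.

The relation $D_h\ge D_f$ is now also known as relative smoothness [1, 13]. Besides John's theorem, two earlier results are close to ours. Srebro, Sridharan and Tewari [17] construct nearly optimal functions that are uniformly convex with respect to a given norm; there the required curvature does not depend on the point. The universal barrier of Nesterov and Nemirovskii [14] dominates $-\log s$ for every affine $s$ that is positive on a given convex set. It is infinite on the boundary, where the entropy distances, and our bounds, are finite. We use it as a building block. We know of no earlier bound independent of $I$ for general jointly convex distances.

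Section 2 collects the facts we need. In Section 3 we calculate the best value of $D_h(c,x^0)$ when $c$ is known. Section 4 treats bounded sets, and Section 5 contains the main theorem and its application to the MSGP. The lower bounds are in Section 6.

## 2. JOINTLY CONVEX DISTANCES AND BARRIERS

A closed proper convex function is *Legendre* if it is essentially smooth and is strictly convex on the interior of its domain [16]. It is *super-coercive* if $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Bauschke and Borwein [2] call a Legendre function with domain $D$ *Bregman-Legendre* if it has the following properties, in which $x^n,y^n\in\operatorname{int}D$.

**B1:** For $x\in D$, the sublevel sets of $D_f(x,\cdot)$ are bounded.

**B2:** If $y^n\to y\in\operatorname{bdry}D$ and $D_f(x,y^n)$ is bounded for some $x\in D\cap\operatorname{bdry}D$, then $y\in D$ and $D_f(y,y^n)\to0$.

**B3:** If $x^n$ and $y^n$ converge to points of $D\cap\operatorname{bdry}D$ and $D_f(x^n,y^n)\to0$, then the two limits agree.

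The conclusion of B3 also holds when both limits are in $D$ and at least one is interior [2, Theorem 3.9(iii)].

**Joint convexity:**

Let $K\subseteq R^J$ be nonempty, open and convex. We denote by $\mathcal J(K)$ the class of convex $C^3$ functions $f$ on $K$ for which $D_f$ is convex on $K\times K$. This property is preserved by sums, positive multiples, restrictions and affine substitutions. It holds for convex quadratics, for the entropies $\sum_j w_jx_j\log x_j$ with $w_j\ge0$, and for the matrix function $\operatorname{trace}(X\log X)$ [12]. Put

$$Q_f(x,v)=\langle\nabla^2f(x)v,v\rangle,\qquad \|v\|_x=\inf\{1/t\mid t>0,\ x\pm tv\in K\}.$$

Every $f\in\mathcal J(K)$ has the four properties below. For the relations between joint convexity, Hessians and Jensen differences see [3] and [5]. Property P3 is a compatibility condition of the kind used in [14].

**P1:** $Q_f$ is convex on $K\times R^J$.

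**Proof:** It is the limit of $2t^{-2}D_f(x+tv,x)$ as $t\to0$. ∎

**P2:** For $x,y\in K$ and $0\le t<1$ we have $Q_f((1-t)x+ty,v)\le Q_f(x,v)/(1-t)$.

**Proof:** Apply P1 to the points $(x,v/(1-t))$ and $(y,0)$. ∎

**P3:** $|\nabla^3f(x)[u,v,w]|\le\|u\|_x\,Q_f(x,v)^{1/2}Q_f(x,w)^{1/2}$.

**Proof:** Suppose that $x\pm u\in K$. Differentiating P2 at $t=0$, with $y=x\pm u$, gives $|\nabla^3f(x)[u,v,v]|\le Q_f(x,v)$. By polarization, $|\nabla^3f(x)[u,v,w]|\le\frac12(Q_f(x,v)+Q_f(x,w))$. Now rescale $v$, $w$ and $u$. ∎

**P4:** Let $G_f(a,b)=f(a)+f(b)-2f(\frac{a+b}2)$. For $a,b,z\in K$,

$$Q_f\big(\tfrac{a+b}2,\tfrac{b-a}2\big)\le G_f(a,b)\le2Q_f\big(\tfrac{a+b}2,\tfrac{b-a}2\big), \tag{3}$$

$$G_f(a,b)\le2G_f(a,z)+2G_f(z,b). \tag{4}$$

**Proof:** With $m=(a+b)/2$ and $w=(b-a)/2$ we have

$$G_f(a,b)=\int_{-1}^1(1-|t|)\,Q_f(m+tw,w)\,dt.$$

The first inequality in (3) follows from P1 and Jensen's inequality, and the second from P2. The formula also shows that $G_f$ is jointly convex.

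For (4), translate so that $z=0$. Expanding the terms gives

$$G_f(a,b)=G_f(a,0)+G_f(0,b)+2G_f(a/2,b/2)-2G_f(0,m).$$

Here $G_f(0,m)\ge0$, and $2G_f(a/2,b/2)\le G_f(a,0)+G_f(0,b)$ by joint convexity. ∎

**Barriers:**

Let $K$ also be bounded. Lee and Yue [11] proved that the universal barrier $B$ of $K$ is self-concordant with parameter $J$. The function $B$ is smooth and convex on $K$ and attains its minimum. We need only two standard consequences of self-concordance [14, Theorem 2.1.1 and Proposition 2.3.2].

**S1:** $\|v\|_x^2\le Q_B(x,v)$ for $x\in K$ and $v\in R^J$.

**S2:** $B(z+r(x-z))\le B(z)+J\log\frac1{1-r}$ for $x,z\in K$ and $0\le r<1$.

## 3. DOMINATING FUNCTIONS

**Assumptions and notation:**

From now on $f_1,\dots,f_I$ are Legendre functions, the set $\Omega=\bigcap_i\operatorname{int}\operatorname{dom}f_i$ is nonempty, and each $f_i$ is $C^3$ on $\Omega$. Joint convexity is assumed only where stated.

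A *dominating function* is a differentiable function $h$ on $\Omega$ such that $D_h\ge D_{f_i}$ on $\Omega\times\Omega$ for each $i$. Equivalently, each $h-f_i$ is convex on $\Omega$.

We identify $h$ with its closure, which is automatically Legendre. Strict convexity is clear. A boundary point of $\Omega$ lies on the boundary of some $\operatorname{dom}f_i$. Along any segment from $\Omega$ to that point the derivative of $f_i$ tends to $+\infty$, and hence so does that of $h$. This is essential smoothness [16, Lemma 26.2].

Put $Q=\max_iQ_{f_i}$, and for $x\in\overline\Omega$ and $z\in\Omega$ let

$$\Delta(x,z)=\int_0^1(1-t)\,Q(z+t(x-z),x-z)\,dt. \tag{5}$$

By Taylor's formula $D_{f_i}\le\Delta$. Thus $h=\sum_if_i$ satisfies $D_h\le I\Delta$.

**A preliminary result:**

The function $\Delta$ describes what can be achieved when both points are known.

**Proposition 3.1** *For $x,z\in\Omega$, the infimum of $D_h(x,z)$ over all dominating functions $h$ is $\Delta(x,z)$.*

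**Proof:** We may assume $x\ne z$. Choose affine coordinates $(t,y)\in R\times R^{J-1}$ in which $z=(0,0)$ and $x=(1,0)$. Let $\sigma$ be the segment joining them and let $q(t)=Q((t,0),(1,0))$.

Let $h$ be dominating and put $\phi(t)=h(t,0)$. The measure $d\phi'$ is at least $\partial_t^2f_i(t,0)\,dt$ for every $i$, so it is at least $q(t)\,dt$. Therefore $D_h(x,z)=\int_0^1(1-t)\,d\phi'(t)\ge\Delta(x,z)$.

Conversely, let $\epsilon>0$ and take $\psi\in C^2(R)$ with $\psi''=q+\epsilon$ on $[0,1]$. Put $u(t,y)=\psi(t)+M\|y\|^2$. For large $M$ the Hessian of every $u-f_i$ is positive-definite on $\sigma$, and hence on a compact convex neighborhood $N\subset\Omega$ of $\sigma$. Put

$$w=\sum_if_i-A+A'\operatorname{dist}(\cdot,\sigma)^2.$$

Choose $A$ so that $w<u-1$ on $\sigma$, and then $A'>0$ so that $w>u+1$ on the boundary of $N$.

Let $\chi$ be smooth and convex, with $\chi(s)=\max(s,0)$ for $|s|\ge1$. Define $h=u+\chi(w-u)$ on $N$ and $h=w$ elsewhere in $\Omega$. This function is differentiable. The map $(a,b)\mapsto a+\chi(b-a)$ is convex and nondecreasing in each variable, and on $N$ it sends $(u-f_i,w-f_i)$ to $h-f_i$. Thus $h-f_i$ is locally convex throughout $\Omega$, and $h$ is dominating. Since $h=u$ near $\sigma$, we have $D_h(x,z)=\Delta(x,z)+\epsilon/2$. ∎

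## 4. A UNIVERSAL DOMINATING FUNCTION ON A BOUNDED SET

**Motivating the construction:**

The classical identity $1/s=\int_0^\infty(s+t)^{-2}dt$ expresses the second derivative of $s\log s$ through those of shifted logarithmic barriers. This suggests averaging the barriers of dilated copies of $K$. Such an average can be bounded even though the barrier of $K$ is not.

**The universal function:**

**Theorem 4.1** *Let $K\subset R^J$ be nonempty, bounded, open and convex. There is a convex $C^2$ function $\Phi_K:K\to[0,28J]$ such that $\Phi_K-f$ is convex for every $f\in\mathcal J(K)$ satisfying*

$$Q_f(y,v)\le1\quad\text{whenever } y\pm v\in K. \tag{6}$$

*In particular, $2\Phi_K-f$ is convex for every $f\in\mathcal J(K)$ with values in $[0,1]$.*

**Proof:** Translate and normalize so that the barrier $B$ has minimum value $0$ at the origin. Let $r(s)=1-s^2/2$ and define

$$\Phi_K(x)=8B(x/2)+8\int_0^1B(r(s)x)\,ds. \tag{7}$$

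When $x$ ranges over a compact subset of $K$, so do the points $r(s)x$. We may therefore differentiate under the integral. By S2,

$$0\le\Phi_K(x)\le8J\log2+8J\int_0^1\log\frac2{s^2}\,ds=16(1+\log2)J<28J.$$

Since $r(s)\ge1/2$, S1 gives

$$Q_{\Phi_K}(x,v)\ge2\|v\|_{x/2}^2+2\int_0^1\|v\|_{r(s)x}^2\,ds. \tag{8}$$

Now let $f$ satisfy (6). Fix $x\in K$ and $v$, and put $T(r)=Q_f(rx,v)$. By (6), $T(1/2)\le\|v\|_{x/2}^2$ and $Q_f(x/2,x)\le4$. Applying P2 on the segment from $x/2$ to $x$, we obtain

$$Q_f(rx,x)\le\frac2{1-r},\qquad \tfrac12\le r<1.$$

We have $T'(r)=\nabla^3f(rx)[x,v,v]$. Because the third derivative is symmetric, we may apply P3 with $v$, rather than $x$, in the first position. This gives

$$|T'(r)|\le\|v\|_{rx}\Big(\frac2{1-r}\Big)^{1/2}T(r)^{1/2}.$$

Integrate the resulting bound on the derivative of $(T+\epsilon)^{1/2}$ and let $\epsilon\downarrow0$. We find

$$Q_f(x,v)^{1/2}\le\|v\|_{x/2}+\int_{1/2}^1\frac{\|v\|_{rx}}{\sqrt{2(1-r)}}\,dr=\|v\|_{x/2}+\int_0^1\|v\|_{r(s)x}\,ds.$$

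By the Cauchy-Schwarz inequality, $Q_f(x,v)$ is at most the right side of (8). Hence $\Phi_K-f$ is convex.

Finally, if $0\le f\le1$, then $f/2$ satisfies (6), by (3). ∎

**An entropy for every convex body:**

On a simplex, the Kullback-Leibler distance $KL$ dominates all the distances obtained from it by stochastic maps. Theorem 4.1 provides a bounded function with the corresponding property on any convex body.

**Corollary 4.1** *For every affine map $A$ from $K$ into the positive probability vectors of any dimension,*

$$KL(Ax,Az)\le D_{\Phi_K}(x,z),\qquad x,z\in K.$$

**Proof:** Take $f(x)=\sum_k(Ax)_k\log(Ax)_k$. If $A(y-v)=a$ and $A(y+v)=b$, then

$$Q_f(y,v)=\sum_k\frac{(b_k-a_k)^2}{2(a_k+b_k)}\le\sum_k\frac{a_k+b_k}2=1.\qquad∎$$

## 5. A NEARLY LEAST DOMINATING FUNCTION

Theorem 4.1 controls only the largest value of the dominating function. We now obtain a bound at each point, and we allow $\Omega$ to be unbounded.

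**Assumptions and notation:**

In this section each $f_i$ belongs to $\mathcal J(\Omega)$, and $x^0\in\Omega$ is fixed. After translating and subtracting affine functions, we may assume that $x^0=0$, $f_i(0)=0$ and $\nabla f_i(0)=0$. We write $\Delta(z)$ for $\Delta(z,0)$.

The Hessians of the $f_i$ are positive-definite. Indeed, if $Q_{f_i}(x,v)=0$ with $v\ne0$, then P2 makes $Q_{f_i}(\cdot,v)$ vanish throughout $\Omega$, contrary to strict convexity.

On the set $2\Omega$, which contains $\Omega$, define

$$\gamma(z)=Q(z/2,z/2).$$

By P1, $\gamma$ is convex. It vanishes only at the origin, so its sublevel sets are bounded. For $a,b,z\in\Omega$ we have

$$\gamma(z)\le\max_if_i(z)\le\Delta(z), \tag{9}$$

$$Q\big(\tfrac{a+b}2,\tfrac{b-a}2\big)\le4\gamma(a)+4\gamma(b), \tag{10}$$

$$\gamma(tz)\le\tfrac92\gamma(z)\qquad\text{for }0\le t\le\tfrac32. \tag{11}$$

Inequality (9) follows from (3), since $G_{f_i}(0,z)\le f_i(z)$. Inequality (10) follows from (3) and (4). For (11) it suffices to take $t=3/2$. Since $3z/4$ is the midpoint of $z/2$ and $z$, P2 gives $\gamma(3z/2)=\frac94Q(3z/4,z/2)\le\frac92\gamma(z)$.

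For $\lambda>0$ let $p_\lambda$ be the gauge of the open convex set $\{z\in2\Omega\mid\gamma(z)<\lambda\}$. It is a finite convex function. For $z\in\Omega$ we have $p_\lambda(z)\le1$ if and only if $\gamma(z)\le\lambda$.

**A preliminary result:**

We first construct a function that dominates on one shell of $\gamma$, vanishes well inside that shell, and grows only linearly outside it.

**Lemma 5.1** *Let $\lambda>0$ and $M=2240J\lambda$. There is a convex function $H_\lambda:\Omega\to[0,+\infty)$ such that*

*(i) each $H_\lambda-f_i$ is locally convex on $\{z\in\Omega\mid\lambda<\gamma(z)<3\lambda\}$;*

*(ii) $H_\lambda(z)=0$ if $\gamma(z)<2\lambda/9$;*

*(iii) $H_\lambda(z)\le M$ if $\gamma(z)\le\lambda$, and $H_\lambda(z)\le6Mp_\lambda(z)$ if $\gamma(z)>\lambda$.*

**Proof:** Let $K=\{z\in\Omega\mid\gamma(z)<10\lambda\}$ and $U=\{z\in\Omega\mid\gamma(z)<3\lambda\}$. By (10), each $f_i/(80\lambda)$ satisfies (6) on $K$. Thus $\Phi=80\lambda\Phi_K$ takes values in $[0,M]$, and each $\Phi-f_i$ is convex on $K$.

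For $x\in U$ let $\ell_x$ be the affine function tangent to $\Phi$ at $x$. Put $E=\sup_{x\in U}\ell_x$. Then $E$ is convex and equals $\Phi$ on $U$. We claim that

$$E(z)\le3M\max\{1,p_\lambda(z)\},\qquad z\in\Omega. \tag{12}$$

Write $p=\max\{1,p_\lambda(z)\}$ and $\theta=1/(3p)$. For $x\in U$ the point

$$y=(1-\theta)x+\theta z=\tfrac23\Big(\tfrac32(1-\theta)x\Big)+\tfrac13\,\frac zp$$

lies in $\Omega$. By (11) and the convexity of $\gamma$ on $2\Omega$,

$$\gamma(y)\le3\gamma(x)+\lambda/3<10\lambda.$$

So $y\in K$, and $\ell_x(y)\le\Phi(y)\le M$. Since $\ell_x(x)\ge0$, it follows that $\theta\ell_x(z)\le M$. This proves (12).

Now define

$$H_\lambda=\max\{0,\ E+3M(p_\lambda-1)\}.$$

On the open set in (i) we have $E=\Phi\ge0$ and $p_\lambda>1$. There $H_\lambda-f_i=(\Phi-f_i)+3M(p_\lambda-1)$, which gives (i).

If $\gamma(z)<2\lambda/9$, then $\gamma(3z/2)<\lambda$ by (11). Hence $p_\lambda(z)\le2/3$, while $E(z)=\Phi(z)\le M$. This gives (ii).

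If $\gamma(z)\le\lambda$, then $E(z)\le M$ and $p_\lambda(z)\le1$. Together with (12), this gives (iii). ∎

**The main theorem:**

**Theorem 5.1** *Let $f_1,\dots,f_I$ be Legendre functions belonging to $\mathcal J(\Omega)$, and let $x^0\in\Omega$. There is a dominating function $h$ such that*

$$D_h(c,x^0)\le10^5J\,\Delta(c,x^0)\le10^5J\,D_g(c,x^0) \tag{13}$$

*for every $c\in\Omega$ and every dominating function $g$.*

**Proof:** The second inequality is contained in Proposition 3.1. For the first, let $\lambda$ range over all integer powers of $2$ and put

$$h_0=\sum_\lambda H_\lambda .$$

We begin by estimating this sum. Fix $z\in\Omega$. By Lemma 5.1, the terms with $\lambda\ge\gamma(z)$ vanish unless $\lambda\le\frac92\gamma(z)$. They therefore contribute at most $2240J\cdot9\gamma(z)$.

If $\lambda<\gamma(z)$, then $\gamma(rz)\ge\lambda$ for $1/p_\lambda(z)<r\le1$, and

$$p_\lambda(z)=1+\int_{1/p_\lambda(z)}^1\frac{dr}{r^2}.$$

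The powers of $2$ not exceeding a number $a$ have sum at most $2a$. Consequently,

$$\sum_{\lambda<\gamma(z)}\lambda p_\lambda(z)\le2\gamma(z)+2\int_0^1\frac{\gamma(rz)}{r^2}\,dr.$$

The last integral equals $\frac12\int_0^{1/2}Q(tz,z)\,dt$, which is at most $\Delta(z)$. Using (9), we conclude that

$$0\le h_0(z)\le2240J\,(9+6\cdot4)\,\Delta(z)=73920J\,\Delta(z). \tag{14}$$

In particular, $h_0$ is finite and convex. Every point of $V=\Omega\setminus\{0\}$ satisfies $\lambda<\gamma<3\lambda$ for some power $\lambda$ of $2$. By Lemma 5.1(i), each $h_0-f_i$ is locally convex on $V$.

It remains to obtain differentiability. We use a standard kind of smoothing (compare [9]). Let $\bar f=\frac1I\sum_if_i$ and $u=h_0+\bar f$. The Hessian of $\bar f$ is positive-definite, and $0<\bar f\le\Delta$ on $V$. Let $k$ be a smooth probability density supported in the unit ball. For a smooth function $\rho$ on $V$ with $0<\rho(x)<\frac12\operatorname{dist}(x,\operatorname{bdry}V)$, put

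$$h(x)=\int u(x+\rho(x)y)\,k(y)\,dy.$$

A change of variables moves the dependence on $x$ into the kernel, so $h$ is smooth on $V$.

Let $L(x)$ be the Lipschitz constant of $u$ on the ball about $x$ of radius $\frac12\operatorname{dist}(x,\operatorname{bdry}V)$. Then

$$Q_h(x,v)\ge\int Q_{f_i+\bar f}\big(x+\rho(x)y,\ v+\langle\nabla\rho(x),v\rangle y\big)k(y)\,dy-L(x)\|\nabla^2\rho(x)\|\,\|v\|^2. \tag{15}$$

If $u$ is $C^2$, this follows from the chain rule, because $u-f_i-\bar f$ is locally convex. In general, apply that calculation to ordinary mollifications of $u$ and $f_i+\bar f$ and pass to the limit.

On any compact subset of $V$, the right side of (15) is at least $Q_{f_i}(x,v)$, and $|h-u|\le\bar f$, provided that $\rho$ and its first two derivatives are small enough there. We arrange this throughout $V$ by taking $\rho=\sum_n\epsilon_n\chi_n$. Here $\{\chi_n\}$ is a locally finite smooth partition of unity with compact supports, and the $\epsilon_n>0$ are sufficiently small.

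Finally, put $h(0)=0$. By (14),

$$0\le h\le h_0+2\bar f\le10^5J\Delta.$$

Since $\Delta(z)=O(\|z\|^2)$ near the origin, $h$ is differentiable there and $\nabla h(0)=0$. Each $h-f_i$ is differentiable on $\Omega$ and locally convex away from one point. It is therefore convex on every segment in $\Omega$. So $h$ is dominating, and $D_h(c,0)=h(c)$ gives (13). ∎

We have not tried to optimize the constant.

When $x^0$ is not close to the boundary, $\Delta$ can be replaced by the largest of the given distances. Suppose that $c\in\Omega$, $R\ge2$ and $x^0-(c-x^0)/R\in\Omega$. Then

$$\Delta(c,x^0)\le(1+4\log R)\max_iD_{f_i}(c,x^0).$$

Indeed, with $x^0=0$, P2 gives $Q(tc,c)\le4\gamma(c)/(t+1/R)$ for $t\le1/2$ and $Q(tc,c)\le2\gamma(c)/(1-t)$ for $t\ge1/2$. Insert these bounds in (5) and use (9).

**Application to the MSGP:**

**Corollary 5.1** *In addition to the assumptions of Theorem 5.1, suppose that $\overline\Omega$ is polyhedral, that the $f_i$ are Bregman-Legendre, and that $f_1$ is super-coercive. Then $h$ is a super-coercive Bregman-Legendre function with domain $\overline\Omega$.*

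*Suppose also that each $C_i$ meets $\operatorname{int}\operatorname{dom}f_i$ and that $c\in C\cap\overline\Omega$. Then Algorithm 1.1, started at $x^0$ with cyclic selection, converges to a point of $C$. If instead $i(k)$ maximizes $d_i(x^k)$, then*

$$\min_{0\le k<N}\ \max_i d_i(x^k)\le\frac{10^5J\,\Delta(c,x^0)}N. \tag{16}$$

**Proof:** By P2 and a limit, $Q(tz,z)\le Q(0,z)/(1-t)$ for $z\in\overline\Omega$. So $\Delta$ is finite on $\overline\Omega$. The inequalities $f_i\le h\le10^5J\Delta$ and $D_h(\cdot,x)\ge D_{f_i}(\cdot,x)$ extend to $\overline\Omega$ by taking limits along rays from the origin. Thus $\operatorname{dom}h=\overline\Omega\subseteq\operatorname{dom}f_i$.

The function $h$ inherits super-coercivity and B1 from $f_1$. It also inherits B3, by the remark following that property.

For B2 we use the usual argument for polyhedral domains (compare [15]). The function $h$ is continuous on $\overline\Omega$ [16, Theorems 10.2 and 20.5]. If $y^n\in\Omega$ and $y^n\to y$, then $2y^n-y\in\overline\Omega$ for large $n$. Hence

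$$D_h(y,y^n)\le D_h(y,y^n)+D_h(2y^n-y,y^n)=h(y)+h(2y^n-y)-2h(y^n)\to0.$$

Byrne's theorem now applies, and (16) follows from (2). ∎

The bound (16) counts iterations. We make no claim about the cost of evaluating $\nabla h$ or $\nabla h^*$.

## 6. LOWER BOUNDS

We now show that the factor $J$, the joint convexity and the dependence of $h$ on $x^0$ are all needed in Theorem 5.1.

**Theorem 6.1** *Let $I,J\ge1$ and $\epsilon>0$.*

*(a) There are positive-definite quadratic functions $f_1,\dots,f_I$ on $R^J$ for which no dominating function satisfies $D_h(\cdot,0)\le(\min\{I,J\}-\epsilon)\Delta(\cdot,0)$.*

*(b) If $J\ge2$, there are smooth strongly convex functions $f_1,\dots,f_I$ on $R^J$ for which no dominating function satisfies $D_h(\cdot,0)\le(I-\epsilon)\Delta(\cdot,0)$.*

*(c) If $J\ge2$, there are Legendre functions $f_1,\dots,f_I$ in $\mathcal J(\Omega)$ for which no dominating function satisfies $D_h\le(I-\epsilon)\Delta$ on all of $\Omega\times\Omega$.*

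**Proof:** Throughout, $\eta>0$ is a small number.

For (b) and (c) it suffices to take $J=2$. In higher dimensions we add $\frac12\sum_{j>2}x_j^2$ to each $f_i$ and restrict $h$ to the plane of the first two coordinates.

Both parts use the following identity. Suppose that the circle $\|x\|=r$ lies in $\Omega\subseteq R^2$. Write $\operatorname{av}_r$ for the average over this circle and put $m(r)=\operatorname{av}_rh$. Let $R_\alpha$ be rotation through the angle $\alpha$, and let $x^\perp=R_{\pi/2}x$. Then

$$\operatorname{av}_r\big[D_h(R_\alpha x,x)+D_h(x,R_\alpha x)\big]=\operatorname{av}_r\langle\nabla h(x),2x-R_\alpha x-R_{-\alpha}x\rangle=(2-2\cos\alpha)\,rm'(r).$$

By (5), $\Delta(R_\alpha x,x)+\Delta(x,R_\alpha x)=\alpha^2Q(x,x^\perp)+o(\alpha^2)$, uniformly on the circle. Letting $\alpha\to0$ and using $D_h\ge\Delta$, we see that every dominating function satisfies

$$rm'(r)\ge\operatorname{av}_rQ(x,x^\perp). \tag{17}$$

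In the same way, if $D_h\le\kappa\Delta$ on $\Omega\times\Omega$, then

$$rm'(r)\le\kappa\operatorname{av}_rQ(x,x^\perp). \tag{18}$$

**Case (a): quadratic functions.**

Let $n=\min\{I,J\}$. Take $f_j(x)=\frac12x_j^2+\frac\eta2\|x\|^2$ for $j\le n$, repeating functions if $I>n$. For any dominating $h$, any $y$ and any $j\le n$,

$$\tfrac12\big(h(y+e_j)+h(y-e_j)\big)\ge h(y)+\tfrac12,$$

where $e_j$ is the $j$th coordinate vector. Applying this for $j=1,\dots,n$ in turn shows that the average of $D_h(c,0)$ over the points $c=\pm e_1\pm\dots\pm e_n$ is at least $n/2$. At all these points $\Delta(c,0)=(1+\eta n)/2$. Taking $\eta$ small proves (a).

**Case (b): distances that are not jointly convex.**

Choose a smooth positive $2\pi$-periodic function $b$, with mean $1$, that has a fraction at least $1-\eta$ of its mass in $(0,2\pi/I)$. The mean of $\max_ib(s+2\pi i/I)$ is then at least $I(1-\eta)$. Let $q$ be periodic with $q''=b-1$. Let $\chi:(0,\infty)\to[0,1]$ be smooth and compactly supported, with $\chi=1$ on $[\eta,1]$. For a large integer $N$ define, in polar coordinates,

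$$f_i=\tfrac12r^2+N^{-2}r^2\chi(r)\,q(N\theta+2\pi i/I).$$

In the orthonormal radial and angular frame we have, uniformly,

$$\nabla^2f_i=\begin{pmatrix}1&0\\0&1-\chi(r)+\chi(r)\,b(N\theta+2\pi i/I)\end{pmatrix}+O(1/N).$$

For large $N$ the $f_i$ are therefore smooth and strongly convex. Moreover, $\Delta(c,0)=\frac12+O(1/N)$ when $\|c\|=1$.

By (17), $m'\ge0$ everywhere, and $m'(r)\ge r\,(I(1-\eta)-O(1/N))$ on $[\eta,1]$. Hence

$$\operatorname{av}_1D_h(\cdot,0)=m(1)-h(0)\ge\tfrac12(1-\eta^2)\big(I(1-\eta)-O(1/N)\big).$$

Taking first $\eta$ small and then $N$ large proves (b).

**Case (c): all starting points at once.**

Let $\phi(r)=\frac12(1+r)\log(1+r)+\frac12(1-r)\log(1-r)$, so that $\phi'=\operatorname{artanh}$. Up to an additive constant, $\phi(\|x\|)$ is $\operatorname{trace}(X\log X)$ for the matrix

$$X=\frac12\begin{pmatrix}1+x_1&x_2\\x_2&1-x_1\end{pmatrix}.$$

It is a Legendre function, smooth on the open unit disc. Its Bregman distance is the quantum relative entropy, which is jointly convex [12].

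For numbers $0<a_i<1$ put $f_i(x)=\psi_i(\|x\|)$, where

$$\psi_i(r)=\frac{\phi(a_ir)}{a_i\operatorname{artanh}a_i},\qquad \psi_i'(r)=\frac{\operatorname{artanh}(a_ir)}{\operatorname{artanh}a_i}.$$

The set $\Omega$ contains the closed unit disc. On the unit circle, $Q_{f_i}(x,x^\perp)=\psi_i'(1)=1$ for every $i$.

For each fixed $r<1$ we have $\psi_i'(r)\to0$ as $a_i\to1$. Starting from $r_0=0$, we can therefore choose $a_1,r_1,a_2,r_2,\dots$ in turn so that

$$r_{i-1}<r_i<1,\qquad \psi_i'(r_{i-1})<\eta,\qquad \psi_i'(r_i)>1-\eta.$$

If $h$ is dominating, then $m'(0)=0$ and each $m'-\psi_i'$ is nondecreasing. Hence

$$m'(1)\ge\sum_{i=1}^I\big(\psi_i'(r_i)-\psi_i'(r_{i-1})\big)\ge I(1-2\eta).$$

If $D_h\le\kappa\Delta$ on $\Omega\times\Omega$, then (18) gives $m'(1)\le\kappa$. Taking $\eta$ small proves (c). ∎

## SUMMARY

We have determined how much is lost, in the worst case, by choosing the dominating function of the MSGP before the solution is known. For $C^3$ Legendre functions with jointly convex distances and a given starting point, the loss is $\min\{I,J\}$, up to an absolute constant. In dimension at least two it is exactly $I$ if either joint convexity or knowledge of the starting point is given up, so that the sum of the $f_i$ is then optimal in the worst case.

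The construction averages dilated barriers and joins the resulting functions across scales. The best constant in Theorem 5.1 remains open, as does the existence of an efficiently computable function with the same property.
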